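# The Complexity of Quadratic Penalty Steps for Linear-Quadratic Problems with Control Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty, active set and interior point methods treat control bounds by solving a sequence of linear-quadratic problems without inequalities. We determine how many such steps are needed if the reduced Hessian is accessible only through them. A step may use any convex quadratic penalty and any linear equality constraints. For Hessians with a prescribed power-type bound on the eigenvalues, we find the worst-case number of steps of the best deterministic method up to a constant factor. The result is simultaneously sharp in the size of the Hessian relative to the regularization parameter $\alpha$, in the penalty parameter $s\le1/\alpha$, and in the accuracy. It holds in function space and in all sufficiently large dimensions. For the constrained problem itself, gradient evaluations alone attain the optimal order. With $N$ variables, every deterministic method needs $\Omega(N^{1/3})$ steps for a fixed small relative error. For Robin boundary control of the Laplace equation on a convex polygon, $O(\alpha^{-1/5})$ state and adjoint solves give a fixed accuracy, uniformly on quasi-uniform meshes. If the observation operator is unknown, deterministic methods need $\Omega(\alpha^{-1/11})$ steps for the undiscretized problem.

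**Keywords:** optimal boundary control, mesh-independence, penalty methods, interior point methods, lower complexity bounds.

## 1. Introduction, problem formulation

Many methods for control problems replace the bounds on the control by a sequence of quadratic penalties or equality constraints. Each step is then a linear system for the state and the adjoint state. Grossmann and Winkler [7] proved that the quadratic loss penalty with parameter $s$ causes an error $O(s)$, with a constant independent of the mesh, and they treated the penalized problem by Newton's method. Their estimate describes the accuracy of the approach. The present paper concerns its cost: how many linear systems have to be solved, if the count must not depend on the mesh?

For particular methods much is known. Penalty path-following is analyzed in finite dimensions in [8]. Semismooth Newton methods satisfy a local mesh-independence principle under strict complementarity [9] and can be globalized [17], while for obstacle problems their iteration counts grow under refinement [14]. Interior point methods need $O(\sqrt N)$ steps per digit for $N$ variables [13], and $O(N^{1/3})$ for symmetric M-matrices [16]. The lower bounds of [1, 15] apply to particular families of interior point methods.

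Lower bounds for all methods are classical when only gradients are available [12, 13]. Their quadratic examples are solved by one Newton step, so they do not answer our question. The bounds in [2, 18] allow linear solves or proximal steps, but only for one of several unknown summands at a time. In our setting the whole quadratic objective can be inverted, and the constraint is known. We know of no earlier lower bound for arbitrary methods in this situation.

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. Let $y_d\in L^2(\Omega)$, $\alpha>0$, and let $B$ be a linear observation operator on $L^2(\Omega)$ with $\|B\|\le1$. Our model problem is

$$
\begin{aligned}
&\tfrac12\|By-y_d\|_{0,\Omega}^2+\tfrac\alpha2\|u\|_{0,\Gamma}^2\to\min!\\
&\text{subject to}\quad-\Delta y=0\ \text{ in }\Omega,\qquad \partial_ny+y=u\ \text{ on }\Gamma,\qquad u\ge0 .
\end{aligned}\tag{1}
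$$

For $B=I$ this is the problem of [7] with a linear state equation and one normalized control bound.

We study (1) within the class of all problems with Hessian $\alpha(I+K)$, where the $j$-th eigenvalue of $K$ is at most $\kappa j^{-\gamma}$. Let $\kappa\ge1$, $\gamma\ge0$, $0\le\alpha s\le1$, $0<\varepsilon\le2^{-8}$ and $L:=\ln(1/\varepsilon)$. The value $s=0$ stands for the constrained problem. Our main result, Theorem 4, states that in sufficiently large or infinite dimension the optimal number of steps of a deterministic method for relative accuracy $\varepsilon$ has the order

$$
n_*:=\begin{cases}\min\Big\{\dfrac{L}{\sqrt{\alpha s}},\ (\kappa L^2)^{1/(\gamma+2)}\Big\}&\text{if }L^\gamma\le\kappa,\\[3mm]\dfrac{L}{\ln(1+L^\gamma/\kappa)}&\text{if }L^\gamma>\kappa.\end{cases}\tag{2}
$$

For $\gamma=s=0$ this is $\sqrt\kappa\,\ln(1/\varepsilon)$. Thus, in the worst case and independently of the mesh, no choice of penalties, barriers or active sets improves on the order of the accelerated projected gradient method. Without the bound, one step would suffice.

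Sections 2 and 3 fix the problem class and the notion of a step. Section 4 contains the central construction for the lower bounds. Section 5 gives a matching method, and Section 6 returns to (1).

## 2. Basics

Let $U=L^2(\Gamma)$ or $U=\mathbb R^N$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Vectors are regarded as functions on $N$ points. After scaling, this covers piecewise constant controls. We write $u^\pm:=\max\{0,\pm u\}$ and $(b\otimes b)u:=(b,u)b$.

Let $S:L^2(\Gamma)\to L^2(\Omega)$ be the control-to-state mapping of (1). We add the penalty $\frac1{2s}\|u^-\|^2$ to the reduced functional and divide by $\alpha$. With $K=\alpha^{-1}S^*B^*BS$ and $q=\alpha^{-1}S^*B^*y_d$ this gives, up to a constant,

$$
F(u):=\tfrac12\|u\|^2+\tfrac12(Ku,u)-(q,u)+\tfrac\mu2\|u^-\|^2\to\min!,\qquad\mu:=\frac1{\alpha s}.\tag{3}
$$

For $\mu=\infty$ the last term is the indicator function of $\{u\ge0\}$. From now on $\mu\in[1,\infty]$, $q\in U$ is arbitrary, and $K$ is any bounded self-adjoint operator with $K\succeq0$.

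**Lemma 1.** *Problem (3) has a unique solution $\bar u$. It is characterized by*

$$
\bar u=g(q-K\bar u),\qquad g(z):=z^+-\theta z^-,\qquad\theta:=\frac1{1+\mu}\in[0,\tfrac12].\tag{4}
$$

*Proof.* The functional $F$ is lower semicontinuous and strongly convex with modulus one. For finite $\mu$ its optimality condition is $\bar u-\mu\bar u^-=q-K\bar u$, which can be solved pointwise. For $\mu=\infty$, (4) is the projection formula. □

Equation (4) is the control reduction used in [7]. The function $g$ is positively homogeneous and has Lipschitz constant one. The functional

$$
(z,g(z))=\|z^+\|^2+\theta\|z^-\|^2\ \ge\ \|g(z)\|^2
$$

is convex with gradient $2g(z)$.

Let $\sigma_1(K)\ge\sigma_2(K)\ge\dots$ be the max-min values of $K$, which are its eigenvalues if $K$ is compact. We define

$$
\mathcal K(\kappa,\gamma):=\{K\succeq0:\ \sigma_j(K)\le\kappa j^{-\gamma}\text{ for all }j\}.
$$

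For $\gamma=0$ the condition is simply $\|K\|\le\kappa$.

## 3. Quadratic penalty steps

A *step* consists in choosing $r\in U$ and a bounded self-adjoint operator $D\succeq0$, and receiving

$$
v=(I+DK)^{-1}r\qquad\text{and}\qquad Kv.\tag{5}
$$

The operator $D$ need not be diagonal. The inverse exists because $I+D^{1/2}KD^{1/2}$ is invertible. Moreover,

$$
T:=(I+DK)^{-1}D=D^{1/2}(I+D^{1/2}KD^{1/2})^{-1}D^{1/2}\tag{6}
$$

is self-adjoint with $0\preceq T\preceq D$. Each of the following operations is one step.

1. *A product $Kr$.* This is the case $D=0$. For (1) it costs one state and one adjoint solve.

2. *A quadratically penalized problem with equality constraints.* Let $Q\succeq0$ be bounded, $\tilde q\in U$, and $X$ a closed subspace with orthogonal projection $P_X$. The minimizer of $\frac12((I+K+Q)u,u)-(\tilde q,u)$ over $u_0+X$ is given by (5) with
$$D=\big(P_X(I+Q)|_X\big)^{-1}P_X,\qquad r=u_0+D\big(\tilde q-(I+Q)u_0\big).$$

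3. *A Newton step for $z=q-Kg(z)$.* With $d=g'(z)$ it reads $z_+=q-Kv$, $v=g(z)+d(z_+-z)$. Here $D$ is multiplication by $d$.

Thus (5) includes the linear systems of penalty, active set, interior point and augmented Lagrangian methods, and Galerkin corrections on coarser control spaces.

A *deterministic method with $n$ steps* knows all data except $K$. It chooses each pair $(D,r)$ as an arbitrary function of the earlier answers and finally returns some $\hat u\in U$. It has *accuracy $\varepsilon$* on a class of problems if $\|\hat u-\bar u\|\le\varepsilon\|\bar u\|$ for each of them. Operations that do not involve $K$ are not counted. We denote by $\mathcal N$ the least $n\ge1$ for which some such method has accuracy $\varepsilon$ for all $K\in\mathcal K(\kappa,\gamma)$ and all $q\in U$.

## 4. Lower bounds

We start from the tridiagonal quadratic of [13] and, as in [12], construct the problem while the method runs. The new element is a second variable at every link of the tridiagonal chain. At the solution the bound keeps this variable close to zero, so the chain stays intact. In a step (5), however, the two variables can be made to cancel, so that nothing passes through the link.

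Let $\ell,m\in\mathbb N$ and $0\le\delta\le1/20$. We divide the indices $j=0,\dots,m-1$ into groups $\{k\ell,\dots,(k+1)\ell-1\}$, $k=0,1,\dots$. An *$(\ell,\delta)$-chain of length $m$* consists of numbers $\rho_j\in[0,1]$ and functions $e_j,e_j',f_j,f_j'\in U$ with the following properties.

- **(C1)** The $2m$ functions $e_j,e_j'$ are nonnegative, have norm one, and have pairwise disjoint supports.
- **(C2)** All functions of group $k$ vanish outside a set $\Gamma_k$, and these sets are pairwise disjoint.
- **(C3)** For all real $a_j,a_j'$,
$$\Big\|\sum_j\big(a_j(f_j-e_j)+a_j'(f_j'-e_j')\big)\Big\|^2\le\delta^2\sum_j(a_j^2+a_j'^2).$$

Given a chain and $\lambda>0$, we put $w_{-1}:=0$ and

$$
\begin{gathered}
\xi_j:=f_j-\rho_jf_j',\qquad w_j:=f_j+\rho_jf_j',\qquad b_j:=\xi_j-w_{j-1},\\
K_i:=\lambda\sum_{j<i}b_j\otimes b_j,\qquad q:=\lambda b_0 .
\end{gathered}\tag{7}
$$

Let $u^i$ denote the solution of (3) for $K=K_i$.

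**Lemma 2.** *We have $\|K_i\|\le5\lambda$ for $i\le m$. In the following two cases $u^m\ne0$, and the stated estimate holds.*

*(a) If $R=64\ell$, $\lambda=R^2\le\mu$, $\delta=1/(10R)$ and $m=\bar k\ell+R$ with $\bar k\in\mathbb N$, then*
$$\|u^m-u^{\bar k\ell}\|\ge2^{-\bar k-3}\|u^m\|.$$

*(b) If $\ell=1$, $\lambda\le1/10$, $\delta=1/20$ and $m\ge2$, then*
$$\|u^m-u^{m-1}\|\ge\tfrac12(\lambda/6)^{m-1}\|u^m\|.$$

*Proof.* For $\tau\in\mathbb R^m$ put $\tau_m:=0$, $z:=\sum_j\tau_jb_j$ and $|\tau|_k^2:=\sum_{j\ge k\ell}\tau_j^2$. The part of $z$ on $\Gamma_k\cup\Gamma_{k+1}\cup\dots$ is

$$
z_k=\sum_{j\ge k\ell}(\tau_j\xi_j-\tau_{j+1}w_j)=\sum_{j\ge k\ell}\big((\tau_j-\tau_{j+1})f_j-\rho_j(\tau_j+\tau_{j+1})f_j'\big).
$$

Let $\hat z_k$ be the last sum with $e_j,e_j'$ in place of $f_j,f_j'$. The squares of its coefficients add up to at most $4|\tau|_k^2$. Hence (C1) and (C3) give

$$
\|z_k-\hat z_k\|\le2\delta|\tau|_k,\qquad\|z_k\|^2\le5|\tau|_k^2,\qquad\|\hat z_k^+\|^2\ge\sum_{j\ge k\ell}\big((\tau_j-\tau_{j+1})^+\big)^2.\tag{8}
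$$

The third relation is an equality if $\tau_j\ge0$ for $j\ge k\ell$. The second, with $k=0$, yields $\|K_i\|\le\|K_m\|\le5\lambda$.

From now on let $\tau$ minimize the strongly convex function

$$
\Phi(\tau):=\lambda^{-1}|\tau|_0^2-2\tau_0+(z,g(z)).
$$

With $u:=g(z)$, stationarity means

$$
\tau_0=\lambda-\lambda(b_0,u),\qquad\tau_j=-\lambda(b_j,u)\quad(1\le j<m).\tag{9}
$$

Therefore $z=q-K_mu$, and $u=u^m$ by Lemma 1. Since $\min\Phi<0$, we have $\tau_0>0$. By (C2), the variables $\tau_j$ with $j>k\ell$ enter $\Phi$ only through

$$
\Phi_k(\tau):=\lambda^{-1}\sum_{j>k\ell}\tau_j^2+(z_k,g(z_k)).
$$

So they minimize $\Phi_k$ for the given value of $\tau_{k\ell}$. We also note that, by (4), the solution $u^{k\ell}$ of a shorter problem vanishes on $\Gamma_k\cup\Gamma_{k+1}\cup\dots$ for $k\ge1$.

(a) Let $0\le k\le\bar k$ and suppose $t:=\tau_{k\ell}>0$. We compare with the continuation $\tilde\tau_{k\ell+j}:=t(1-j/R)^+$, which is admissible because $k\ell+R\le m$. It satisfies $|\tilde\tau|_k^2\le Rt^2$. By (8), the associated function $\tilde z_k$ has

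$$
\|\tilde z_k^+\|\le\frac t{\sqrt R}+2\delta t\sqrt R=\frac{1.2\,t}{\sqrt R},\qquad\theta\|\tilde z_k\|^2\le\frac{5t^2}R,
$$

where we used $\theta\le R^{-2}$. Consequently

$$
\Phi_k(\tau)\le(1+1.44+5)\,t^2/R\le8t^2/R.\tag{10}
$$

This implies $\|z_k^+\|\le3t/\sqrt R$ and $|\tau|_k^2\le(1+8R)t^2\le9Rt^2$. Using (8) again we obtain

$$
\Big(\sum_{j\ge k\ell}\big((\tau_j-\tau_{j+1})^+\big)^2\Big)^{1/2}\le\|z_k^+\|+\frac{0.6\,t}{\sqrt R}\le\frac{4t}{\sqrt R}.\tag{11}
$$

The Cauchy–Schwarz inequality gives $t-\tau_{(k+1)\ell}\le4t\sqrt{\ell/R}=t/2$. By induction, $\tau_{\bar k\ell}\ge2^{-\bar k}\tau_0$.

For $k=\bar k$ the sum in (11) has $R$ terms, and the differences $\tau_j-\tau_{j+1}$ add up to $t$. The left-hand side is thus at least $t/\sqrt R$, and so

$$
\|u^m-u^{\bar k\ell}\|\ge\|z_{\bar k}^+\|\ge0.4\cdot2^{-\bar k}\tau_0/\sqrt R.
$$

On the other hand, (10) with $k=0$ gives $\|u^m\|\le3\tau_0/\sqrt R$. This proves (a).

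(b) By (C3), $\xi_j$ and $w_j$ lie within $\sqrt2\,\delta$ of $e_j-\rho_je_j'$ and $e_j+\rho_je_j'$, respectively. Hence

$$
\|\xi_j\|^2,\|w_j\|^2\le\tfrac52,\qquad\|g(\xi_j)\|\ge0.9,\qquad a_j:=(w_j,g(\xi_j))\ge1-\theta\rho_j^2-4\delta-2\delta^2\ge\tfrac14 .
$$

Comparison with the continuation by zero shows

$$
\|g(z_j)\|^2\le\Phi_j(\tau)\le\tfrac52\tau_j^2.\tag{12}
$$

Suppose $\tau_j>0$ and $j+1<m$. By (9), $\tau_{j+1}/\lambda=(w_j,u)-(\xi_{j+1},u)$. On $\Gamma_j$ we have $u=g(\tau_j\xi_j-\tau_{j+1}w_j)$, so the first term differs from $a_j\tau_j$ by at most $\frac52|\tau_{j+1}|$. By (12), the second term has modulus at most $\frac52|\tau_{j+1}|$. Therefore

$$
|\tau_{j+1}-\lambda a_j\tau_j|\le5\lambda|\tau_{j+1}|\le\tfrac12|\tau_{j+1}|,
$$

which forces $\tau_{j+1}\ge\lambda\tau_j/6>0$. On $\Gamma_{m-1}$ we have $u^m=\tau_{m-1}g(\xi_{m-1})$ and $u^{m-1}=0$. Thus $\|u^m-u^{m-1}\|\ge0.9(\lambda/6)^{m-1}\tau_0$, whereas $\|u^m\|\le1.6\,\tau_0$ by (12). □

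The functions $f_j,f_j'$ will have to be orthogonal to everything the method has tested so far. The next lemma reconciles this with (C3) in a space of moderate dimension. Its proof is the upper barrier argument of Batson, Spielman and Srivastava [4].

**Lemma 3.** *Let an orthonormal basis of an $M$-dimensional Euclidean space be given, where $M\ge2d$. Let subspaces $Z_1\subset Z_2\subset\dots\subset Z_d$ of dimension at most $d$, with orthogonal projections $P_t$, be presented one after another. Then one can choose distinct basis vectors $e_{(t)}$, each before $Z_{t+1}$ is presented, such that*

$$
\Big\|\sum_ta_tP_te_{(t)}\Big\|^2\le\frac{8d}M\sum_ta_t^2\qquad\text{for all real }a_t.
$$

*Proof.* Embed the spaces $Z_t$ isometrically into $\mathbb R^d$, extending the embedding at each stage. Let $A$ be the sum of the operators $P_te_{(t)}\otimes P_te_{(t)}$ chosen so far. We maintain

$$
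A\prec\beta I,\qquad\operatorname{tr}(\beta I-A)^{-1}\le M/4,\tag{13}
$$

starting with $A=0$ and $\beta=4d/M$. At stage $t$ put $\beta':=\beta+4/M$, $G:=(\beta'I-A)^{-1}$ and

$$
\omega:=\operatorname{tr}(\beta I-A)^{-1}-\operatorname{tr}G\ \ge\ \frac4M\operatorname{tr}G^2 .
$$

The $M$ projected basis vectors $x$ satisfy $\sum x\otimes x\preceq I$. Hence the numbers $\|Gx\|^2/\omega+(Gx,x)$ add up to at most $M/2$. At least $M/2$ basis vectors are unused, so for one of them this number is at most one. We choose it. Then $(Gx,x)<1$, so $A+x\otimes x\prec\beta'I$. The Sherman–Morrison formula gives

$$
\operatorname{tr}(\beta'I-A-x\otimes x)^{-1}=\operatorname{tr}G+\frac{\|Gx\|^2}{1-(Gx,x)}\le\operatorname{tr}G+\omega\le\frac M4 .
$$

Thus (13) persists with $\beta'$. After $d$ stages $A\preceq(8d/M)I$, which is the assertion. □

In the sequel $C_0:=10^9$. No attempt is made to optimize constants.

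**Theorem 1.** *Let $1\le\ell\le n$ be integers, and let $U_0\subset U$ be spanned by $C_0n^2\ell$ nonnegative functions of norm one with disjoint supports. Consider one of the cases*

$$
\text{(a)}\quad\lambda=(64\ell)^2\le\mu,\quad\varepsilon_0:=2^{-6-n/\ell};\qquad\quad\text{(b)}\quad\ell=1,\quad0<\lambda\le\tfrac1{10},\quad\varepsilon_0:=\tfrac18(\lambda/6)^{n+1}.
$$

*For every deterministic method with $n$ steps there are $K,q$ of the form (7), with all $b_j\in U_0$, $\operatorname{rank}K\le66n$ and $\|K\|\le5\lambda$, such that*
$$\|\hat u-\bar u\|\ge\varepsilon_0\|\bar u\|>0.$$

*Proof.* In case (a) put $\bar k:=\lfloor n/\ell\rfloor+1$, $m':=\bar k\ell$ and $m:=m'+64\ell$. In case (b) put $m':=n+1$ and $m:=n+2$. In both cases $n<m'<m\le66n$. Let $\delta$ be as in the corresponding part of Lemma 2.

To each of the $m/\ell$ groups we assign its own $M:=24n/\delta^2$ basis functions of $U_0$. This is possible since $Mm/\ell\le66\cdot24\cdot640^2\,n^2\ell\le C_0n^2\ell$. Let $X_k$ be the span of the functions of group $k$, and $\Gamma_k$ the union of their supports. In each $X_k$ we make $2\ell$ selections by Lemma 3 with $d=3n$.

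We begin by selecting $f_0=e_0$ and $f_0'=e_0'$ in $X_0$, for the subspace $\{0\}$, and put $\rho_0:=0$. This fixes $q$, which is given to the method. After its $n$-th step we let the method continue with $D=0$, $r=0$.

Let $1\le j<m$. Suppose the chain is defined below index $j$, and the first $j-1$ steps have been answered with vectors $v_1,\dots,v_{j-1}$. The method now chooses $(D_j,r_j)$. Put

$$
v_j^\circ:=(I+D_jK_j)^{-1}r_j,\qquad T_j:=(I+D_jK_j)^{-1}D_j .
$$

Let $k$ be the group of $j$. Let $Z\subset X_k$ be spanned by the orthogonal projections onto $X_k$ of

$$
v_i\quad(1\le i<j),\qquad v_i^\circ,\ T_iw_{i-1}\quad(1\le i\le j).\tag{14}
$$

Within a group these spaces increase, and their dimension is at most $3n$. Select two basis functions for $Z$ by Lemma 3, and subtract from each its projection onto $Z$. The two resulting functions lie in $X_k$ and are orthogonal to all vectors (14). Name them $f_j,f_j'$ so that $(T_jf_j,f_j)\le(T_jf_j',f_j')$, and name the basis functions $e_j,e_j'$ accordingly. As $T_j\succeq0$, there is $\rho_j\in[0,1]$ with

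$$
(T_jf_j,f_j)=\rho_j^2\,(T_jf_j',f_j').
$$

This defines $b_j$ and $K_{j+1}$. We answer step $j$ as prescribed by (5) for $K_{j+1}$. Then

$$
v_j=v_j^\circ-\lambda(b_j,v_j)\,T_jb_j.\tag{15}
$$

Since $T_j$ is self-adjoint, the mixed terms in $(w_j,T_j\xi_j)$ cancel, and

$$
(w_j,v_j)=(w_j,v_j^\circ)-\lambda(b_j,v_j)\Big[(T_jf_j,f_j)-\rho_j^2(T_jf_j',f_j')-(w_j,T_jw_{j-1})\Big].\tag{16}
$$

By our choices, the right-hand side is zero.

The result is an $(\ell,\delta)$-chain. Indeed, (C3) follows from Lemma 3, from $8d/M=\delta^2$, and from the orthogonality of the spaces $X_k$.

For $i>j$, both $\xi_i$ and $w_{i-1}$ are orthogonal to $v_j$, and hence so is $b_i$. It follows that

$$
K_{m'}v_j=K_mv_j=K_{j+1}v_j\qquad(1\le j\le n).
$$

Thus all $n$ answers are correct for both $K_{m'}$ and $K_m$, and the method returns the same $\hat u$ for these two problems.

Suppose its relative error were below $\varepsilon_0\le\frac12$ for both. Then $\|u^{m'}\|\le2\|\hat u\|\le3\|u^m\|$, and so $\|u^m-u^{m'}\|<4\varepsilon_0\|u^m\|$. This contradicts Lemma 2. Finally, neither solution is zero because $g(q)\ne0$. □

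The proof uses exact orthogonality to the choices of the method. For random choices this can be replaced by approximate orthogonality, provided the linear systems are not solved with infinite precision.

In a *step with tolerance* the method also chooses $\eta>0$, as small as it likes. It may then receive any two functions within distance $\eta$ of $v$ and $Kv$. For a randomized method we assume, as usual, that $r$, $\eta$, $\hat u$ and $Dh$ for $h\in U$ are random variables.

**Theorem 2.** *Let $U=L^2(\Gamma)$, and let $n,\ell,\lambda,\varepsilon_0$ be as in Theorem 1. For every randomized method that makes $n$ steps with tolerance there are nonrandom $K,q$, with $\operatorname{rank}K\le66n$ and $\|K\|\le5\lambda$, and admissible answers, such that $\|\hat u-\bar u\|\ge\varepsilon_0\|\bar u\|>0$ with probability at least $1/3$.*

*Proof.* Fix an infinite sequence of nonnegative functions of norm one with disjoint supports. We keep $m',m$ and the start of the preceding construction, and we again answer step $j$ with $K_{j+1}$. Now, however, $f_j=e_j$, $f_j'=e_j'$ and $\rho_j=1$ for $j\ge1$. Put

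$$
\eta_j':=\frac{\eta_j}{4m\lambda(1+5\lambda)(1+\|D_j\|)},
$$

with $\eta_j:=1$ for $j>n$.

Suppose the chain is fixed and nonrandom below index $j$. Then $v_1,\dots,v_{j-1}$, $v_j^\circ$ and $T_j$ are random. Take $M^3$ unused functions of the sequence. Independently of the method, draw two disjoint $M$-element subsets of them uniformly at random, and let $f_j,f_j'$ be their sums divided by $\sqrt M$.

For fixed $h\in U$ we have $\mathbb E(f_j,h)^2\le M^{-2}\|h\|^2$. For a fixed bounded operator $T$, consider its matrix $(T_{il})$ on the $M^3$ functions. The diagonal part of $(Tf_j,f_j)$ has variance at most $\|T\|^2/M$. By the Cauchy–Schwarz inequality, the off-diagonal part has second moment at most

$$
M^{-4}\sum_{i,l}T_{il}^2\le\|T\|^2/M .
$$

The same holds for $f_j'$, and the two diagonal parts have equal means.

By dominated convergence, $(\xi_j,v_i)$ and $(w_j,v_i)$ for $i<j$, the term $(w_j,v_j^\circ)$, and the bracket in (16) therefore tend to zero in probability as $M\to\infty$. From (15) we get $|(b_j,v_j)|\le|(b_j,v_j^\circ)|\le2\|v_j^\circ\|$. Hence $(w_j,v_j)\to0$ in probability as well. By Fubini's theorem we can fix $M$ and the two subsets so that

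$$
|(\xi_j,v_i)|\le\eta_i'\quad(i<j),\qquad|(w_j,v_i)|\le\eta_i'\quad(i\le j),
$$

except with probability $1/(3m)$.

With probability at least $2/3$ these estimates hold for all $j$. On this event, for $K\in\{K_{m'},K_m\}$ and $j\le n$, the function $h_j:=(K-K_{j+1})v_j$ has norm at most $4m\lambda\eta_j'$. The exact answer $v$ for $K$ satisfies

$$
v_j-v=(I+D_jK)^{-1}D_jh_j,\qquad K_{j+1}v_j-Kv=K(v_j-v)-h_j .
$$

By (6), both differences have norm at most $\eta_j$. Hence our answers are admissible for both problems. Outside this event we replace any inadmissible answer by the exact one.

On the event the two outputs agree, so by Lemma 2 the relative error is at least $\varepsilon_0$ for one of the two problems. For one of them this happens with probability at least $1/3$. □

## 5. An optimal method

We now show that the lower bounds are attained. We use the accelerated proximal gradient method [5, 13], but keep a finite rank part of $K$ in the subproblem and enlarge it whenever a direction of large curvature is met. This is the "smooth until proven guilty" strategy of Karmarkar, O'Carroll and Sidford [11], combined here with a determinant estimate. The corresponding effect of large eigenvalues on the conjugate gradient method is classical [3].

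**Theorem 3.** *Let $K\in\mathcal K(\kappa,\gamma)$ and $\varepsilon\le2^{-8}$. Let $n\in\mathbb N$ and $0<\lambda<\infty$ satisfy $n\ln(1+\lambda^{-1/2})\ge L$.*

*(i) If $\lambda=\kappa n^{-\gamma}$, a deterministic method reaches accuracy $\varepsilon$ with at most $32n$ products with $K$.*

*(ii) If $\lambda=\mu$, a deterministic method reaches accuracy $\varepsilon$ with at most $13n$ steps.*

*Proof.* Suppose first that for any $v\in U$ we can find $v_+$ with

$$
F(v_+)+\tfrac\lambda2\|x-v_+\|^2\le F(x)+\tfrac\lambda2\|x-v\|^2\qquad\forall x\in U.\tag{17}
$$

Given $u_0=x_0$, put $t_i:=(i+1)/2$ and, for $i\ge1$,

$$
v:=u_{i-1}+t_i^{-1}(x_{i-1}-u_{i-1}),\qquad u_i:=v_+,\qquad x_i:=u_{i-1}+t_i(u_i-u_{i-1}).
$$

Insert $x=u_{i-1}+t_i^{-1}(\bar u-u_{i-1})$ into (17). By convexity,

$$
t_i^2\big(F(u_i)-F(\bar u)\big)+\tfrac\lambda2\|x_i-\bar u\|^2\le(t_i^2-t_i)\big(F(u_{i-1})-F(\bar u)\big)+\tfrac\lambda2\|x_{i-1}-\bar u\|^2,
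$$

where the first term on the right is absent for $i=1$. Since $t_i^2-t_i\le t_{i-1}^2$, these inequalities telescope. Strong convexity then yields

$$
\|u_k-\bar u\|\le\frac{2\sqrt\lambda}{k+1}\|u_0-\bar u\|.
$$

We start at zero and restart after every $k:=\lceil4\sqrt\lambda\rceil$ iterations. If $\lambda\le1/16$, then $k=1$ and the factor equals $\sqrt\lambda$. Otherwise $k\le8\sqrt\lambda$ and the factor is at most $1/2$. In both cases it is at most $(1+\lambda^{-1/2})^{-k/12}$, so $\lceil12n/k\rceil$ cycles suffice. From $n\lambda^{-1/2}\ge L>4$ we get $k\le n$. Hence (17) is needed at most $13n$ times.

To obtain (17), it is enough to let $v_+$ minimize a model $\tilde F$ that is strongly convex with modulus $\lambda$ and satisfies

$$
\tilde F\le F+\tfrac\lambda2\|\cdot-v\|^2,\qquad\tilde F(v_+)\ge F(v_+).\tag{18}
$$

(ii) Replace the penalty term in $F$ by its linearization at $v$ and add $\frac\mu2\|u-v\|^2$. The penalty is convex and its gradient has Lipschitz constant $\mu$, so (18) holds. Minimizing this model is one step.

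(i) We store a finite rank operator $\hat K$ with $0\preceq\hat K\preceq K$, initially zero. With $E:=K-\hat K$ we use

$$
\tilde F(u):=F(u)-\tfrac12\big(E(u-v),u-v\big)+\tfrac\lambda2\|u-v\|^2 .
$$

Up to a constant, this model is determined by $\hat K$ and the single product $Kv$. It has the required convexity and satisfies the first part of (18). The second part says $(Ep,p)\le\lambda\|p\|^2$ for $p:=v_+-v$, and one more product tests it. If the test fails, we update

$$
\hat K\leftarrow\hat K+\frac{Ep\otimes Ep}{(Ep,p)}
$$

and repeat the attempt at the same $v$. The Cauchy–Schwarz inequality shows that $E\succeq0$ is preserved.

It remains to count the failures over the whole run. For $\gamma=0$ there are none. Let $\gamma>0$, and let $p_1,\dots,p_\nu$ be the normalized directions of the first $\nu$ failures. The updates perform Gaussian elimination on the matrix $((Kp_i,p_l))_{i,l}$, and every pivot exceeds $\lambda$. The max-min principle and Hadamard's inequality give

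$$
\lambda^\nu<\det\big((Kp_i,p_l)\big)\le\sigma_1(K)\cdots\sigma_\nu(K)\det\big((p_i,p_l)\big)\le\kappa^\nu(\nu!)^{-\gamma}\le\big(\kappa(\mathrm e/\nu)^\gamma\big)^\nu .
$$

Thus $\nu<\mathrm e\,n$. There are at most $16n$ attempts, with two products each. □

By control reduction, minimizing the model in (i) amounts to a nonlinear system with $\operatorname{rank}\hat K<3n$ unknowns. It requires pointwise operations and inner products, but no differential equation.

We can now prove the main result.

**Theorem 4.** *For every $\gamma\ge0$ there are constants $c,C>0$, depending only on $\gamma$, with the following property. Let $\kappa\ge1$, $0\le\alpha s\le1$ and $0<\varepsilon\le2^{-8}$, and define $n_*$ by (2). Then $\mathcal N\le Cn_*$ in every dimension, and*

$$
c\,n_*\le\mathcal N\le C\,n_*\qquad\text{if }\dim U\ge C_0n_*^3 .
$$

*For $s=0$ the upper bound is attained by products with $K$ alone. For $U=L^2(\Gamma)$ the lower bound also holds for randomized methods that use steps with tolerance and succeed with probability greater than $2/3$.*

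*Proof.* For $t>0$ put

$$
\chi(t):=\min\{\kappa t^{-\gamma},\mu\},\qquad\varphi(t):=t\ln\big(1+\chi(t)^{-1/2}\big).
$$

The quotient $\varphi(t)/t$ is nondecreasing. We first show

$$
cL\le\varphi(n_*)\le CL,\qquad n_*\ge c.\tag{19}
$$

The function $\varphi$ is the maximum of the nondecreasing functions $\varphi_1(t):=t\ln(1+\sqrt{t^\gamma/\kappa})$ and $\varphi_2(t):=t\ln(1+\mu^{-1/2})$.

If $L^\gamma\le\kappa$, then $t_0:=(\kappa L^2)^{1/(\gamma+2)}\ge L$, and $\varphi_1(t_0)=t_0\ln(1+L/t_0)$ lies in $[L\ln2,L]$. For finite $\mu$ so does $\varphi_2(\sqrt\mu L)$, and for $\mu=\infty$ we have $\varphi_2=0$. Since $n_*=\min\{t_0,\sqrt\mu L\}$, this gives (19).

If $x:=L^\gamma/\kappa>1$, then $\varphi_2(n_*)\le L$ and $n_*\ge L/\ln(1+L^\gamma)\ge c$. Furthermore

$$
\frac{\varphi_1(n_*)}L=\frac{\ln\big(1+\sqrt{x/\ln^\gamma(1+x)}\big)}{\ln(1+x)}
$$

is positive and continuous for $x\ge1$ and tends to $1/2$ as $x\to\infty$. Again (19) follows.

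*Upper bound.* By (19) there is an integer $n\le Cn_*$ with $\varphi(n)\ge L$. Apply Theorem 3 with $\lambda=\chi(n)$. For $s=0$ its part (i) applies.

*Lower bound.* Let a method with $n\le n_*$ steps have accuracy $\varepsilon$. Put $\Lambda:=\chi(n)/(5\cdot66^\gamma)$. Every $K\succeq0$ of rank at most $66n$ and norm at most $5\Lambda$ belongs to $\mathcal K(\kappa,\gamma)$. The assumption on $\dim U$ allows us to use Theorem 1 with any $\ell\le n$.

If $\Lambda\ge64^2$, we use case (a) with $\ell:=\min\{n,\lfloor\sqrt\Lambda/64\rfloor\}$. Then $\lambda\le\Lambda\le\mu$ and

$$
n/\ell\le1+128\,n/\sqrt\Lambda\le1+C\varphi(n).
$$

If $\Lambda<64^2$, we use case (b) with $\lambda:=\min\{\Lambda,1/10\}$. Now $\chi(n)\le C$, and therefore $(n+1)\ln(6/\lambda)\le C\varphi(n)$.

In both cases

$$
\varepsilon\ge2^{-7}\exp(-C\varphi(n)).
$$

Since $L\ge8\ln2$, it follows that $C\varphi(n)\ge L/8$. Together with $\varphi(n)\le(n/n_*)\varphi(n_*)$ and (19), this gives $n\ge cn_*$. For randomized methods, use Theorem 2 in place of Theorem 1. □

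**Remark 1.** For $\gamma=0$ and $\kappa\ge1/(\alpha s)$ the complexity is $(\alpha s)^{-1/2}L$. Hence no deterministic path-following rule for the quadratic loss penalty admits a bound on the number of Newton steps that is polylogarithmic in $1/s$, uniformly in the operator and the dimension.

The construction also shows how fast the number of steps must grow with the dimension if the condition number is allowed to grow.

**Theorem 5.** *Let $U=\mathbb R^N$, $s=0$ and $\exp(-\sqrt N)\le\varepsilon\le2^{-8}$. Every deterministic method with $n\ge1$ steps that has accuracy $\varepsilon$ for all $q$ and all $K\succeq0$ with $\|K\|\le N^{2/3}$ satisfies*

$$
n>C_0^{-1/2}\big(N\ln(1/\varepsilon)\big)^{1/3}.
$$

*Proof.* Suppose the contrary. Since $L\le\sqrt N$, we have $C_0n^2\le N$. So $\ell:=\min\{n,\lfloor N/(C_0n^2)\rfloor\}$ is at least one, and case (a) of Theorem 1 applies. From $\ell^3\le n^2\ell\le N/C_0$ we get $\|K\|\le5(64\ell)^2\le N^{2/3}$. Moreover,

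$$
n/\ell\le1+2C_0n^3/N\le1+L/16 .
$$

The relative error is therefore at least $2^{-7}\mathrm e^{-L/16}>\varepsilon$, a contradiction. □

The exponent $1/3$ is the one obtained by Todd and Ye [15] for long-step primal-dual methods in linear programming. Theorem 5 concerns quadratic programs, and it assumes no barrier function, central path or step size rule.

## 6. Finite-element discretization

We return to (1). Let $S_h$ be the control-to-state mapping for conforming linear finite elements on a quasi-uniform family of triangulations, and put $S_0:=S$. As in [7], the control is not discretized. Constants in this section depend only on $\Omega$ and on the regularity of the mesh family.

**Theorem 6.** *Let $0<\alpha\le1$, $0\le s\le1$ and $0<\varepsilon\le2^{-8}$.*

*(i) For $h=0$ and for every mesh, the version of (1) with $S_h$ and penalty parameter $s$ can be solved to accuracy $\varepsilon$ with at most*

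$$
C\alpha^{-1/5}L^{2/5}\quad\text{if }\alpha L^3\le1,\qquad\qquad\frac{CL}{\ln(1+\alpha L^3)}\quad\text{if }\alpha L^3>1
$$

*solves of the state and the adjoint equation.*

*(ii) Let $h=0$. Consider a deterministic method with $n\ge1$ steps that knows $S$, $y_d$ and $q$, but not $B$. If it has accuracy $\varepsilon$ for all $y_d$ and all $\|B\|\le1$, then*

$$
n\ge c\Big(\alpha^{-1/11}+\frac L{\ln L}\Big).
$$

*Proof.* (i) For $u\in L^2(\Gamma)$ the state belongs to $H^{3/2}(\Omega)$ [10]. On a convex domain the adjoint problem with right-hand side in $L^2(\Omega)$ is $H^2$-regular [6]. Céa's lemma and the Aubin–Nitsche argument therefore give the standard estimate

$$
\|S-S_h\|_{L^2(\Gamma)\to L^2(\Omega)}\le Ch^{3/2}.
$$

The rank of $S_h$ is at most the number of boundary nodes, hence at most $C/h$. Applying both facts to a sequence of uniform refinements shows that the $j$-th singular value of $S$ is at most $Cj^{-3/2}$.

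The $j$-th singular value of $S_h$ is then at most $Cj^{-3/2}+Ch^{3/2}$, and it vanishes for $j>C/h$. So it is also at most $Cj^{-3/2}$. Consequently

$$
\alpha^{-1}S_h^*B^*BS_h\in\mathcal K(C/\alpha,3)\qquad\text{for all }h.
$$

Part (i) of Theorem 3 is valid for every $\mu$. We apply it with $n$ chosen as in the proof of Theorem 4 for $s=0$. This gives the stated bounds, since both have order $L$ when $\alpha L^3$ is of order one.

(ii) Choose coordinates and $a>0$ with $(0,a)^2\subset\Omega$ and $(0,a)\times\{0\}\subset\Gamma$. Fix $0\le\phi\in C_c^\infty(0,1)$ with $L^2$ norm one, and $\zeta\in C_c^\infty([0,1))$ equal to one near zero. For $N\in\mathbb N$, $H:=a/N$ and $i=1,\dots,N$ put

$$
\phi_i(x_1):=H^{-1/2}\phi(x_1/H-i+1),\qquad p_i(x):=\phi_i(x_1)\,\mathrm e^{x_2}\zeta(x_2/H),\qquad\psi_i:=-\Delta p_i,
$$

extended by zero. We regard the $\phi_i$ as functions on $\Gamma$ supported on the chosen segment, and let $U_0$ be their span.

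We have $\partial_np_i+p_i=0$ and $p_i=\phi_i$ on $\Gamma$. Green's formula gives $(Su,\psi_i)_\Omega=(u,\phi_i)$. The $\psi_i$ have disjoint supports and norms at most $CN^{3/2}$. Thus $\Psi y:=\sum_i(y,\psi_i)_\Omega\,\phi_i$ satisfies $\|\Psi\|^2\le CN^3$, and $\Psi S$ is the orthogonal projection onto $U_0$.

Take $N=C_0n^2\ell$, and let $K=K_i$ and $q$ be given by Theorem 1. With a fixed orthonormal sequence $(o_j)$ in $L^2(\Omega)$ define

$$
By:=\sqrt{\alpha\lambda}\sum_{j<i}(\Psi y,b_j)\,o_j,\qquad y_d:=\sqrt{\alpha\lambda}\;o_0 .
$$

Then $\alpha^{-1}S^*B^*BS=K$ and $\alpha^{-1}S^*B^*y_d=q$, and $y_d$ is fixed before the method starts. Furthermore

$$
\|B\|^2\le\alpha\|K\|\,\|\Psi\|^2\le C\alpha\lambda\,n^6\ell^3 .
$$

In case (a) with $\ell=n$, both $\|B\|\le1$ and $\lambda\le1/\alpha\le\mu$ hold whenever $C_1\alpha n^{11}\le1$, for a suitable constant $C_1$. The relative error is then at least $2^{-7}>\varepsilon$. Hence $n>(C_1\alpha)^{-1/11}$.

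In case (b) we may take $\lambda=1/(C_2n^6)$ for a suitable constant $C_2$. This gives $\varepsilon\ge\frac18(6C_2n^6)^{-n-1}$. Therefore $L\le Cn\ln(n+1)$, and so $n\ge cL/\ln L$. □

**Remark 2.** For fixed $\alpha$ and unknown $B$, Theorem 6 identifies $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as the exact order for (1). It also shows that the dependence on $1/\alpha$ is algebraic, but it leaves the exponent between $1/11$ and $1/5$. The value $1/5$ is proved optimal only for the larger class $\mathcal K(C/\alpha,3)$. Likewise, Theorem 5 does not close the gap between $N^{1/3}$ and the interior point bound $N^{1/2}$. Randomized methods with exact answers are not covered by our lower bounds.
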